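# Fast Mixing Does Not Beat $n^{2/3}d^{1/3}$: Lower Bounds for Variance-Reduced Hamilton Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic variance-reduced Hamilton Monte Carlo (SVR-HMC) method of Zou, Xu and Gu has gradient complexity proportional to $n^{2/3}d^{1/3}$ on a strongly convex sum of $n$ functions in dimension $d$. We show that this factor is optimal among all algorithms when convexity is replaced by fast mixing of the Hamiltonian dynamics. If the dynamics mixes in time $T$ from every point and a Gaussian start is $e^H$-warm, then sampling requires $\tilde\Omega\big(n+\min\{n^{2/3}T^{2/3}H^{1/3},nT,nd\}\big)$ component queries. We also give a corrected SVR-HMC that needs no convexity and depends polylogarithmically on the accuracy. At the initial energy $H=Td$ tolerated by the original analysis, the two bounds meet at $\tilde\Theta(n+Tn^{2/3}d^{1/3})$ for $d\le n$ and $T\le(nd^2)^{1/3}$.

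## 1 Introduction

Many problems in Bayesian learning ask for a sample from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_{i=1}^nf_i$. We choose units in which every $\nabla f_i$ is 1-Lipschitz. A standard approach is to follow the Hamiltonian, or underdamped Langevin, dynamics

$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla f(X_t)\,dt+2\,dB_t. \tag{1}$$

Its invariant law is $\Pi=\pi\otimes N(0,I)$. For strongly convex $f$ with condition number $\kappa$, it mixes in time $\tilde O(\kappa)$.

Zou et al. (2018) discretized (1) with semi-stochastic gradients. Their method, SVR-HMC, reaches 2-Wasserstein accuracy $\epsilon$ with

$$\tilde O\big(n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}n^{2/3}d^{1/3}/\epsilon^{2/3}\big)$$

component gradients. They left non-log-concave targets for future work.

The factor $n^{2/3}d^{1/3}$ is known to be necessary for approximating a path of (1) driven by a given Brownian motion (Hu et al., 2021). A sampler need not follow any path, however, and in nonconvex optimization a similar factor $n^{2/3}$ was reduced to $\sqrt n$ (Fang et al., 2018). This leads to the following question.

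**If the dynamics is only known to mix in time $T$, can some algorithm sample with fewer than $n^{2/3}d^{1/3}$ gradients per unit of time?**

We show that in general it cannot. The answer depends on the logarithmic warmness $H$ of the start. The moment bounds of Zou et al. (2018) keep their order up to initial energy $\kappa d$, which corresponds to $H=Td$.

**Our Contributions**

- We prove a lower bound of $\tilde\Omega\big(n+\min\{n^{2/3}T^{2/3}H^{1/3},nT,nd\}\big)$ for all randomized adaptive algorithms. It concerns only the law of the output, and holds at constant accuracy in both total variation and 2-Wasserstein distance.
- We give a matching algorithm over a polynomial range of parameters. For $H=Td$ it replaces $\kappa^{4/3}$ by $T$ and $\epsilon^{-2/3}$ by logarithms. The remaining factor $n^{2/3}d^{1/3}$ cannot be improved.
- We locate the sample size at which polylogarithmically many passes over the data suffice. It is $n\approx T^2H$.

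Our hard targets are not log-concave. We make no claim that $n^{2/3}d^{1/3}$ is necessary under strong convexity, where better bounds are known.

**Notation** We write $Z_t=(X_t,V_t)$, and $P_t$ for the transition kernel of (1). The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$. The letters $c,C$ denote absolute positive constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of all parameters. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$.

## 2 Related Work

Chatterji et al. (2018) analyzed several variance-reduced samplers for strongly log-concave targets. Lee et al. (2021) and Chen et al. (2026b) obtained high accuracy, and together their results give $\tilde O(n+\kappa\sqrt{nd})$. Without convexity, guarantees are often stated through the convergence rate of the continuous dynamics (Raginsky et al., 2017; Eberle et al., 2019). Zou et al. (2019) analyzed recursive variance reduction in this way.

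The closest lower bounds are the pathwise ones of Cao et al. (2021) and Hu et al. (2021). Chatterji et al. (2022) treat oracles with fresh noise, which exclude variance reduction. For exact gradients, Zhou and Suzuki (2026) prove an $\Omega(\kappa)$ bound under a log-Sobolev inequality by hiding mass in a spherical cap. We also use hidden caps, arranged in a chain as in Carmon et al. (2020). Spreading a weak signal over all components is close in spirit to the dense weak hiding of Peng et al. (2026) in optimization.

Our algorithm uses rejection sampling on paths, which goes back to Beskos and Roberts (2005) and was developed for high-dimensional sampling by Chen et al. (2026c). Its acceptance rule is that of Chen et al. (2026a). Its estimator uses the randomized telescoping of Rhee and Glynn (2015). We count snapshots with the forward-backward decomposition of Lyons and Zheng (1988).

**Table 1.** Gradient complexity up to logarithmic factors.

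| Result | Assumption | Gradient complexity |
|---|---|---|
| SVR-HMC (Zou et al., 2018) | strongly log-concave | $n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}n^{2/3}d^{1/3}/\epsilon^{2/3}$ |
| Lee et al. (2021), Chen et al. (2026b) | strongly log-concave | $n+\kappa\sqrt{nd}$ |
| Chen et al. (2026b) | log-Sobolev, $H=\tilde O(d)$ | $n+\kappa\sqrt{nd}+\kappa n^{2/3}d^{1/3}$ |
| Upper bound (this paper) | mixing time $T$ | $n+n^{2/3}T^{2/3}H^{1/3}+T\sqrt{nd}+TH^{1/3}$ |
| Lower bound (this paper) | mixing time $T$ | $n+\min\{n^{2/3}T^{2/3}H^{1/3},nT,nd\}$ |

## 3 The Proposed Construction and Algorithm

### 3.1 The Hard Finite Sum

The construction is a chain of $K$ shallow traps of curvature $\alpha$. Each trap has an exit in a hidden direction, leading to a deep well. Falling into one well switches on a weak force that pushes the next block through its exit.

Up to logarithms, a force of size $\sqrt\alpha$ suffices to overcome thermal noise. We hide it among component forces of size $\sqrt{n\alpha}$, which smoothness allows us to switch on over a distance $\ell\approx\sqrt{n\alpha}$. Each trap then takes time $1/\alpha$, releases energy $\alpha\ell^2\approx n\alpha^2$, and costs $n/2$ queries. Solving $T\approx K/\alpha$ and $H\approx Kn\alpha^2$ gives $K\approx(T^2H/n)^{1/3}$.

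For the precise definition, fix absolute constants $C_*$ (large) and $\alpha_0$ (small), and then $C_0$ (large). Let the integers $K,m\ge1$ and the number $\alpha$ satisfy

$$0<\alpha\le\alpha_0,\qquad m\ge C_0\log(nd/\alpha),\qquad Km\le d. \tag{2}$$

Set
$$\rho=5\sqrt{m/\alpha},\qquad \ell=C_*\rho\,(1+\alpha\sqrt{nm}).$$

Split $x=(x_1,\dots,x_K,x_\circ)$, with $x_j\in\mathbb R^m$. Draw independent uniform unit vectors $u_j\in\mathbb R^m$ and independent $g_{ij}\sim N(0,I_m)$. Put

$$\xi_{ij}=4\rho\big(u_j+\sqrt n\,(g_{ij}-\bar g_j)\big),\qquad \bar g_j=\frac1n\sum_ig_{ij}.$$

Write $a_j=\langle u_j,x_j\rangle$ and $w_j=x_j-a_ju_j$. Fix a smooth $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $0\le\beta'\le2$. Define

$$\phi(a)=\int_0^a2\big(\min\{b,4\ell\}-\rho\big)_+db,\qquad \psi(a)=\beta(a/\ell-1),$$

$$\chi_j=1-\beta\Big(\frac{\|w_j\|^2}{16a_j^2}-1\Big),\qquad S(y)=y\Big[1-\beta\Big(\frac{\|y\|^2}{100\ell^2}-1\Big)\Big].$$

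The well of block $j$ is $\Phi_j=\phi(a_j)\chi_j$ and its switch is $\Psi_j=\psi(a_j)\chi_j$. Both are taken to be zero when $a_j\le\rho$, and $\Psi_0\equiv1$. The components are

$$f_i(x)=\frac{\|x_\circ\|^2}{2}+\alpha\sum_{j=1}^K\Big[\frac{\|x_j\|^2}{2}-\Phi_j-\Psi_{j-1}\langle\xi_{ij},S(x_j)\rangle\Big]. \tag{3}$$

The Gaussian terms cancel in the average. Hence $f=\frac12\|x_\circ\|^2+\frac\alpha2\sum_j\|x_j\|^2-\alpha G$, where

$$G=\sum_j\Phi_j+4\rho\sum_j\Psi_{j-1}\langle u_j,S(x_j)\rangle. \tag{4}$$

### 3.2 The Corrected SVR-HMC Algorithm

We change SVR-HMC in two ways. The snapshot $\tilde x$ is refreshed when the iterate has moved a distance $r$, and each step is corrected by rejection.

A step of length $\eta$ proposes a path of (1) with $\nabla f(X_s)$ frozen at $\nabla f(\tilde x)$. Along this Gaussian path let

$$\theta^i_s=-\tfrac12\big(\nabla f_i(X_s)-\nabla f_i(\tilde x)\big).$$

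For a dyadic subinterval $I=[a,b]$ of $[0,\eta]$ with midpoint $o$, let $D^i_I=\langle\theta^i_o-\theta^i_a,B_b-B_o\rangle$.

Draw $i,i'\in[n]$ and $s\in[0,\eta]$ uniformly and independently. Draw a level $k\ge0$ with probability $1/((k+1)(k+2))$, and a uniform dyadic interval $I$ of length $2^{-k}\eta$. Set

$$W=\langle\theta^i_0,B_\eta\rangle+(k+1)(k+2)2^kD^i_I-\frac\eta2\langle\theta^i_s,\theta^{i'}_s\rangle. \tag{5}$$

One copy of $W$ uses at most seven queries and needs the path at finitely many times.

**Algorithm 1** (horizon $t$, radius $r$, $M$ steps, $\eta=t/M$)

1. Draw $x\sim N(0,I/2)$ and $v\sim N(0,I)$. Set $\tilde x=x$ and compute $\nabla f(\tilde x)$.
2. Repeat $M$ times:
   - If $\|x-\tilde x\|>r$, set $\tilde x=x$ and compute $\nabla f(\tilde x)$.
   - Propose a path from $(x,v)$. Draw $J\sim\mathrm{Poisson}(2)$ and conditionally independent copies $W_1,\dots,W_J$ of (5), each clipped to $[-1,1]$.
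   - Accept with probability $\prod_{l\le J}(1+W_l)/2$, and otherwise propose again.
   - Replace $(x,v)$ by the endpoint of the accepted path.
3. Output $x$.

## 4 Main Theory

### 4.1 Lower Bound for All Algorithms

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is 1-Lipschitz, and $e^{-f}$ is integrable.

**Assumption 4.2 (Fast mixing).** For all $z\in\mathbb R^{2d}$ and $t\ge0$,
$$\mathrm{TV}\big(P_t(z,\cdot),\Pi\big)\le10(1+\|z\|)e^{-t/T}.$$

**Assumption 4.3 (Warmness).** The density of $N(0,I/2)$ is at most $e^H$ times that of $\pi$.

**Remark 4.4.** Suppose $f$ is $1/\kappa$-strongly convex and its minimizer has norm at most $\sqrt{\kappa d}$. Comparison with quadratics gives $H\le\kappa d+\frac d2\log(2\kappa)$. The contraction of Cheng et al. (2018), combined with the smoothing estimates of Guillin and Wang (2012), gives $T=\tilde O(\kappa)$. Thus the case $H=Td$ contains the strongly log-concave setting of Zou et al. (2018).

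**Theorem 4.5.** *Let $n\ge2$, $T\ge1$, $H\ge d$ and $\Lambda=\log(ndT)$. Suppose $\min\{T,d\}\ge C\Lambda^2$. Consider any randomized algorithm making at most*

$$c\,n\Big(1+\frac1{\Lambda^2}\min\Big\{\Big(\frac{T^2H}{n}\Big)^{1/3},\,T,\,d\Big\}\Big)$$

*queries. There is a finite sum satisfying Assumptions 4.1–4.3 on which its output law $\hat\pi$ has $\mathrm{TV}(\hat\pi,\pi)\ge1/3$ and $\mathcal W_2(\hat\pi,\pi)\ge1$.*

### 4.2 A Matching Upper Bound

**Theorem 4.6.** *Let Assumptions 4.1 and 4.3 hold with $H\ge1$. Let $t\ge1$ and $0<\epsilon\le1/2$, and start (1) from $N(0,I/2)\otimes N(0,I)$. For suitable $r$ and $M$, Algorithm 1, cut off after*

$$\tilde O\big(n+n^{2/3}t^{2/3}H^{1/3}+t\sqrt{nd}+tH^{1/3}\big)$$

*queries, has output law within total variation $\epsilon$ of the law of $X_t$.*

Under Assumption 4.2, the choice $t=T\log(30\sqrt d/\epsilon)$ therefore gives $\mathrm{TV}(\hat\pi,\pi)\le2\epsilon$.

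**Corollary 4.7.** *Let $H=Td$, $C\Lambda^2\le d\le n$ and $C\Lambda^2\le T\le(nd^2)^{1/3}$. Under Assumptions 4.1–4.3, the worst-case query complexity of sampling to total variation $\epsilon\le1/4$ is*

$$\tilde\Theta\big(n+T\,n^{2/3}d^{1/3}\big).$$

**Remark 4.8.** For general $H\ge d$ and polynomially related parameters, three regimes stand out.

- When $T^2H\le n$, the complexity is $\tilde\Theta(n)$. Once $T^2H\ge n^{1+c}$, polynomially many passes are necessary. For $H\approx d$ the threshold is thus $n\approx T^2d$, compared with the condition $n\gtrsim\kappa^4d/\epsilon^2$ for SVR-HMC.
- When $Td^{3/2}/\sqrt n\le H\le\min\{nT,nd^3/T^2\}$ and $T\le n^2$, the complexity is $\tilde\Theta(n+n^{2/3}T^{2/3}H^{1/3})$.
- When $H\ge nT$ and $d\ge T$, every algorithm needs $\tilde\Omega(nT)$ queries. Up to logarithms, this is one full gradient per unit of time.

**Remark 4.9.** The upper bound transfers to $\mathcal W_2$ under a fourth-moment bound $\mathbb E_\pi\|x\|^4\le b^4$. Given total variation error $\epsilon$, replace the output by zero if its norm exceeds $b\epsilon^{-1/4}$. It can then be coupled to equal an exact sample except with probability $2\epsilon$. Cauchy–Schwarz gives $\mathcal W_2^2\le7b^2\sqrt\epsilon$.

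## 5 Conclusions and Future Work

The factor $n^{2/3}d^{1/3}$ of SVR-HMC can be attained without convexity, and in the range of Corollary 4.7 no algorithm improves it using fast mixing alone. The construction identifies this factor as a cost of descending from the initial energy level.

Outside the first two regimes of Remark 4.8 our bounds need not match. In particular, for $H\approx d$ they give the threshold for few passes, but not the exact growth beyond it. We also do not determine whether the term $nd$ in the lower bound can be removed.

## A Proof of Main Theory

### A.1 Proof of Theorem 4.5

The next three lemmas concern the construction under condition (2). Define

$$\mathcal C_j=\{x:a_j>\|x_j\|/6\},\qquad \mathcal R=\{x:a_j\ge6\ell,\ \|w_j\|\le3\rho,\ \|x_j\|\le10\ell\text{ for all }j\}.$$

**Lemma A.1.** *With probability at least $0.99$, the components (3) satisfy Assumption 4.1. Their average always satisfies Assumption 4.3 with $H_0=d/2+CKm^2(1+\alpha^2n)$.*

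**Lemma A.2.** *The average satisfies Assumption 4.2 with $T_0=3Km^2/\alpha$. Moreover, $\pi(\mathcal R)\ge0.98$.*

**Lemma A.3.** *An algorithm making at most $Kn/2$ queries outputs a point of $\mathcal C_K$ with probability at most $0.01$, over the instance and its own randomness.*

*Proof of Theorem 4.5.* For a small absolute constant $c_1$, take

$$m=\lceil C_0\Lambda\rceil,\qquad K=\Big\lfloor\frac{c_1}{m^2}\min\{(T^2H/n)^{1/3},T,d\}\Big\rfloor,\qquad \alpha=\frac{3Km^2}{T}.$$

For small enough $c$, the query budget is at most $\max\{Kn/2,n/10\}$.

Suppose first that $K\ge1$. Then $1/T\le\alpha\le3c_1$, so (2) holds. We have $T_0=T$ and

$$H_0\le\frac d2+Cc_1d+\frac{9CK^3m^6n}{T^2}\le H\Big(\frac12+Cc_1+9Cc_1^3\Big)\le H.$$

By Lemmas A.1–A.3, some realization satisfies all three assumptions and has $\hat\pi(\mathcal C_K)\le0.1$.

The function $a_K-\|x_K\|/6$ is $7/6$-Lipschitz. It exceeds $4\ell$ on $\mathcal R$ and is nonpositive outside $\mathcal C_K$. Thus $\mathcal R$ lies at distance at least $3\ell$ from the complement of $\mathcal C_K$. It follows that $\mathrm{TV}\ge0.88$ and $\mathcal W_2\ge3\ell\sqrt{0.88}\ge1$.

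Now suppose that $K=0$. Run the algorithm with every component equal to $\|x\|^2/2$. Some index $i^*$ is queried with probability at most $0.1$. For some unit vector $e$, the output satisfies $\langle e,x\rangle\le0$ with probability at least $1/2$.

Subtract $10n\langle e,x\rangle$ from $f_{i^*}$. The target becomes $N(10e,I)$, while the output still has $\langle e,x\rangle\le0$ with probability at least $0.4$. This gives both error bounds. Assumption 4.3 holds because $100+\frac d2\log2\le d$. Assumption 4.2 is trivial for $t\le T$, and for $t>T\ge C\Lambda^2$ it follows from Lemma B.1. ∎

### A.2 Proof of Theorem 4.6

Fix a large constant $C_2$ and then a large constant $C_1$. Set

$$\lambda=C_1\log(ndtH/\epsilon),\qquad r^2=(n^2H/t)^{1/3}+\sqrt{nd}+H^{1/3},$$
$$M=\lceil C_2r^2\lambda t\rceil,\qquad U=6\sqrt{d+H+\lambda}.$$

Since $r^6\ge d+H$, these choices give

$$\eta\le1/16,\qquad U\eta\le r,\qquad r^2\eta\lambda\le1/C_2,\qquad \log M\le\lambda.$$

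Call $(x,v,\tilde x)$ *regular* if $\|x-\tilde x\|\le r$ and $\|v\|,\|\nabla f(\tilde x)\|\le U/3$.

**Lemma A.4.** *Each proposal is accepted with probability at least $e^{-2}$. From a regular state, the law of the accepted endpoint is within total variation $C\sqrt{ne^{-\lambda}}$ of $P_\eta((x,v),\cdot)$.*

**Lemma A.5.** *Apply the snapshot rule of Algorithm 1 to the exact chain $(Z_{k\eta})_{k<M}$. With probability at least $1-(2M+1)e^{-\lambda}$, every step begins at a regular state and there are fewer than*

$$N=\Big\lceil\frac{8t(d+\lambda)}{r^2}+\frac{\sqrt{8t(H+\lambda)}}{r}\Big\rceil$$

*refreshes.*

*Proof of Theorem 4.6.* Couple the algorithm to the exact chain one step at a time. By the two lemmas, the chains agree throughout and refresh fewer than $N$ times, except with probability $CM\sqrt{ne^{-\lambda}}$.

A step needs more than $\lceil e^2\lambda\rceil$ proposals with probability at most $e^{-\lambda}$. That many Poisson counts sum to more than $C\lambda$ with probability at most $e^{-\lambda}$. For large $C_1$, all these failure probabilities, summed over the steps, total at most $\epsilon$.

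Outside the failure events the cost is at most $nN+C\lambda M$. Substituting the value of $r$ gives the stated bound. ∎

### A.3 Proof of Corollary 4.7

With $H=Td$ we have $(T^2H/n)^{1/3}=T(d/n)^{1/3}\le\min\{T,d\}$, so Theorem 4.5 gives the lower bound. Since $d\le n$ and $T\le n$, both $T\sqrt{nd}$ and $TH^{1/3}$ are at most $Tn^{2/3}d^{1/3}$. Theorem 4.6 gives the upper bound. ∎

## B Proof of Technical Lemmas

For the construction, put $\tau=m/\alpha$ and $R=C(\ell\sqrt K+\sqrt{d/\alpha})$. The numbers $n,K,\ell,R,T_0$ are bounded by a fixed polynomial in $nd/\alpha$. By (2), we may therefore assume that $m$ is large and that each of them is at most $e^{m/1000}$.

We repeatedly use the bound $\mathbb Ee^{\|g\|^2/4}\le2^{k/2}$ for a centered Gaussian $g\in\mathbb R^k$ with covariance at most $I$. We also need two auxiliary lemmas.

**Lemma B.1.** *Let $A$ be diagonal with entries in $[\alpha,1]$. The flow of $\dot x=v$, $\dot v=-2v-Ax$ has operator norm at most $3e^{-\alpha t/2}$. If $\nabla f(x)=Ax-b$, then for $t\ge1$,*
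$$\mathrm{TV}\big(P_t(z,\cdot),P_t(z',\cdot)\big)\le Ce^{-\alpha t/2}\|z-z'\|.$$

**Lemma B.2.** *Run (1) on the hard instance from $z$. For all $t\ge 0$,*
$$\mathbb E\|Z_t\|\le3e^{-\alpha t/2}\|z\|+R.$$
*If $\|z\|\le100R$, then the following holds with probability at least $0.99$. For every $j$ and every $t\in[\tau,T_0]$, block $j$ of $X_t$ lies within $\rho$ of a weighted average of the vectors $\nabla_{x_j}G(X_s)$, $s\in[t-\tau,t]$.*

### B.1 Proof of Lemma A.1

For $a_j>0$ and $k=1,2$, homogeneity gives $\|\nabla^k\chi_j\|\le C/a_j^k$. For $a\ge0$ we have
$$\phi(a)\le\min\{a^2,8\ell a\},\qquad 0\le\phi'(a)\le\min\{2a,8\ell\},$$
and $\phi'$ is 2-Lipschitz. Hence $\nabla\Phi_j$ is $C$-Lipschitz and bounded by $C\ell$. Similarly,
$$\|\nabla^k\Psi_j\|\le C\ell^{-k},\qquad \|S\|\le15\ell,\qquad \|\nabla^kS\|\le C\ell^{1-k}.$$
None of these constants depends on $C_*$.

Except with probability $nKe^{-m/2}\le0.01$, all $\|g_{ij}-\bar g_j\|\le2\sqrt m$, and then $\|\xi_{ij}\|\le12\rho\sqrt{nm}$. On the blocks, the Hessian of $f_i$ exists almost everywhere and is block tridiagonal. Its norm is at most
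$$C\alpha(1+\rho\sqrt{nm}/\ell)\le C\alpha_0+C/C_*\le1.$$
This proves smoothness.

The second sum in (4) is at most $60K\rho\ell$ in absolute value, and $0\le\Phi_j\le8\ell\|x_j\|$. Therefore

$$\frac{\|x_\circ\|^2}2+\frac\alpha4\sum_j\|x_j\|^2-CK\alpha\ell^2\le f(x)\le\frac{\|x\|^2}2+CK\alpha\ell^2.$$

The left inequality bounds the normalizing constant. The logarithm of the density ratio in Assumption 4.3 is consequently at most
$$\frac d2\log2+\frac{Km}2\log\frac4\alpha+CK\alpha\ell^2.$$
Since $\log(4/\alpha)\le m$ and $\alpha\ell^2\le Cm^2(1+\alpha^2n)$, the claim follows. ∎

### B.2 Proof of Lemma A.2

*Properties of $G$.* Direct differentiation gives

$$\|\nabla_{w_j}\Phi_j\|\le\frac{\|w_j\|}4,\qquad \|\nabla_{w_j}\Psi_j\|\le\frac{\|w_j\|}{4\ell^2},\qquad \|\nabla_{w_j}\langle u_j,S(x_j)\rangle\|\le\frac{\|w_j\|}\ell.$$

For large $C_*$, it follows that everywhere

$$\|\nabla_{w_j}G\|\le\|w_j\|/2,\qquad \|\nabla_{x_j}G\|\le C\ell. \tag{6}$$

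If $\|w_j\|\le3\rho$, then $\chi_j=1$ and $\nabla\chi_j=0$ whenever $a_j\ge\rho$. In that case
$$|\partial_{a_j}G|\le8\ell+C\rho\le9\ell.$$

If all blocks satisfy both $\|w_j\|\le3\rho$ and $\|x_j\|\le10\ell$, then

$$\nabla_{x_j}G=\big[\phi'(a_j)+4\rho\,\psi(a_{j-1})+4\rho\,\psi'(a_j)a_{j+1}\big]u_j, \tag{7}$$

with the conventions $\psi(a_0)=1$ and $a_{K+1}=0$. The last term in the bracket vanishes unless $a_j\in[\ell,2\ell]$. There its absolute value is at most $80\rho\le a_j/2$. So whenever $\psi(a_{j-1})=1$,

$$\partial_{a_j}G\ge\tfrac32\big(\min\{a_j,4\ell\}\big)_++2\rho. \tag{8}$$

*Descent along the chain.* Let $\|z\|\le100R$ and work on the event of Lemma B.2. All times below are at most $T_0=3Km\tau$.

By (6), for $t\ge\tau$ we have both $\|w_j(t)\|\le C\ell$ and
$$\|w_j(t)\|\le\rho+\tfrac12\sup_{s\in[t-\tau,t]}\|w_j(s)\|.$$
Iterating gives $\|w_j(t)\|\le3\rho$ for $t\ge m\tau$. For $t\ge(m+1)\tau$ we then have $|a_j(t)|\le9\ell+\rho$, and so $\|x_j(t)\|\le10\ell$. From that time on, (7) applies.

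Suppose $\psi(a_{j-1})=1$ from some time $s\ge(m+1)\tau$ onward. By (8) and induction on $k\ge1$,
$$a_j(t)\ge\min\{(3/2)^{k-1}\rho,\ 6\ell\}\qquad\text{for }t\ge s+k\tau.$$
Thus $a_j\ge6\ell$, and hence $\psi(a_j)=1$, from time $s+m\tau$ onward. Induction on $j$ shows that $X_t\in\mathcal R$ for all $t\ge(m+1+Km)\tau$. In particular this holds throughout $[T_0-\tau,T_0]$.

*Coupling.* On $\mathcal R$, the vector (7) equals the constant $(8\ell+2\rho)u_j$. Start the linear dynamics having this constant in place of $\nabla_{x_j}G$ from $Z_{T_0-\tau}$, using the same Brownian motion. On our event it agrees with $Z$ at time $T_0$.

Let $\Gamma$ be its Gaussian invariant law. By Lemma B.1 and the moment bound of Lemma B.2, the linear process at time $T_0$ is within total variation $CRe^{-m/2}\le0.01$ of $\Gamma$. Hence

$$\mathrm{TV}\big(P_{T_0}(z,\cdot),\Gamma\big)\le0.02\qquad\text{for }\|z\|\le100R. \tag{9}$$

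We finish with the weighted distance of Hairer and Mattingly (2011). Let
$$F(z)=\frac{\|z\|}{20R},\qquad D(z,z')=\mathbf 1_{z\ne z'}\big(1+F(z)+F(z')\big).$$
Lemma B.2 gives $P_{T_0}F\le F/10+1/20$. For $z\ne z'$, write $\sigma=F(z)+F(z')$ and couple the two transition laws maximally.

If $\sigma\le5$, then (9) bounds the expected new value of $D$ by $0.14+\sigma/10$. If $\sigma>5$, it is at most $1.1+\sigma/10$. In both cases it is at most $D(z,z')/3$.

The law $\Pi$ has Gaussian tails, so invariance and Lemma B.2 give $\mathbb E_\Pi\|Z\|\le R$. Iterating the coupling against a stationary copy yields
$$\mathrm{TV}\big(P_t(z,\cdot),\Pi\big)\le2(1+\|z\|)\,3^{-\lfloor t/T_0\rfloor}\le6(1+\|z\|)e^{-t/T_0}.$$

Finally, a stationary start has $\|Z_0\|\le100R$ with probability at least $0.99$. The descent argument then gives $\pi(\mathcal R)\ge0.98$. ∎

### B.3 Proof of Lemma A.3

We may assume the algorithm makes exactly $Q\le Kn/2$ queries, and we regard its output as query number $Q+1$. Let $k_j$ be the number of the first query in $\mathcal C_j$, or $\infty$ if there is none. Put $k_0=1$, $q=\lfloor n/2\rfloor$ and
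$$E_j=\big\{k_j\le\min\{Q+1,\ k_{j-1}+q\}\big\}.$$

On the supports of $\Phi_j$ and $\Psi_j$ we have $a_j\ge\rho$ and $\|x_j\|^2\le33a_j^2$. Both functions therefore vanish, together with their gradients, outside $\mathcal C_j$.

Fix $j$. Condition on the algorithm's random seed and on the random vectors of all other blocks. Consider a modified run in which $\Phi_j$ and $\Psi_j$ are replaced by zero, and which stops upon choosing query number $\min\{Q+1,k_{j-1}+q\}$. Until it stops, it agrees with the real run up to and including the choice of the first query in $\mathcal C_j$. So $E_j$ implies that the modified run chooses a point of $\mathcal C_j$.

The modified run depends on $u_j$ only through the vectors $\xi_{ij}$. It reads none of them before query $k_{j-1}$, and hence reads at most $q$ of them. Given $u_j$ these vectors are exchangeable. We may thus take the successive new vectors to be $\xi_{1j},\dots,\xi_{qj}$.

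After division by $4\rho$, these vectors are jointly Gaussian, each with mean $u_j$, and with covariance $(nI_q-\mathbf 1\mathbf 1^\top)\otimes I_m$. Their likelihood ratio against the centered Gaussian with the same covariance has second moment
$$\exp\big(\mathbf 1^\top(nI_q-\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1\big)=\exp\Big(\frac q{n-q}\Big)\le e.$$

Under the centered law the modified run is independent of $u_j$. By the standard spherical cap bound, each of its points then lies in $\mathcal C_j$ with probability at most $e^{-m/72}$. Cauchy–Schwarz gives
$$\mathbb P(E_j)\le\sqrt{e(Q+1)e^{-m/72}}\le0.01/K.$$

Suppose no $E_j$ occurs and $k_K\le Q+1$. Then $k_j\ge k_{j-1}+q+1$ for every $j$. This forces $Q\ge K(q+1)>Kn/2$, a contradiction. ∎

### B.4 Proof of Lemma A.4

Let $\mathsf P$ be the law of the proposal and $\mathsf Q$ that of the exact path, and put $\theta_s=\frac1n\sum_i\theta^i_s$. Both drifts are Lipschitz, so Girsanov's theorem gives $d\mathsf Q/d\mathsf P=\mathcal E_\eta$, where
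$$\log\mathcal E_s=\int_0^s\langle\theta,dB\rangle-\frac12\int_0^s\|\theta\|^2.$$

Let $\bar w\in[-1,1]$ be the mean of the clipped estimator given the path. The Poisson generating function shows that the path is accepted with probability $e^{\bar w-1}\ge e^{-2}$. The accepted path thus has law proportional to $e^{\bar w}\mathsf P$.

Let $\mathcal G$ be the event that $\sup_{s\le\eta}\|B_s\|<U/12$ and that, for all $i$, all levels $k$ and all intervals $I$ of level $k$,

$$|\langle\theta^i_0,B_\eta\rangle|\le r\sqrt{2\eta\lambda},\qquad |D^i_I|\le\|\theta^i_o-\theta^i_a\|\sqrt{2^{-k}\eta(\lambda+k)}.$$

By Doob's inequality, the condition on $\sup\|B_s\|$ fails with probability at most $2^{d/2}e^{-U^2/(576\eta)}\le e^{-\lambda}$. Given the past at time $o$, the variable $D_I^i$ is a centered Gaussian, so its bound fails with probability at most $2e^{-\lambda-k}$. The bound on $\langle\theta_0^i,B_\eta\rangle$ fails with probability at most $2e^{-\lambda}$. Summing gives $\mathsf P(\mathcal G^c)\le Cne^{-\lambda}$.

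On $\mathcal G$, the explicit solution of the proposal satisfies
$$\|V_s\|\le\|v\|+\eta\|\nabla f(\tilde x)\|+4\sup\|B\|<U.$$
Since $U\eta\le r$, we obtain $\|\theta^i_s\|\le r$ and $\|\theta^i_s-\theta^i_{s'}\|\le r|s-s'|/\eta$. Therefore
$$|D^i_I|\le r\,2^{-3k/2}\sqrt{\eta(\lambda+k)},$$
and every possible value of (5) obeys $|W|\le Cr\sqrt{\eta\lambda}\le1$. No clipping occurs on $\mathcal G$.

The sum of $D^i_I$ over level $k$ is the difference between the left Riemann sums for $\int\langle\theta^i,dB\rangle$ at levels $k+1$ and $k$. These differences telescope to the Itô integral minus $\langle\theta^i_0,B_\eta\rangle$. Hence $\bar w=\log\mathcal E_\eta$ almost surely on $\mathcal G$.

Let $\sigma$ be the first time $\|V\|$ reaches $U$, capped at $\eta$. Then $\mathbb E_{\mathsf P}\mathcal E_\sigma=1$ and $\mathbb E_{\mathsf P}\mathcal E_\sigma^2\le e^{r^2\eta}\le2$. Since $\sigma=\eta$ on $\mathcal G$,
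$$\mathsf Q(\mathcal G^c)=\mathbb E_{\mathsf P}[\mathcal E_\sigma\mathbf 1_{\mathcal G^c}]\le\sqrt{2\mathsf P(\mathcal G^c)}.$$

The total variation distance between the accepted law and $\mathsf Q$ is at most
$$\|e^{\bar w}-\mathcal E_\eta\|_{L^1(\mathsf P)}\le e\,\mathsf P(\mathcal G^c)+\mathsf Q(\mathcal G^c)\le C\sqrt{ne^{-\lambda}}.\qquad∎$$

### B.5 Proof of Lemma A.5

By Assumption 4.3, any event has at most $e^H$ times its probability under the stationary process. We therefore work in stationarity.

Smoothness gives $f(x-y)\le f(x)-\langle\nabla f(x),y\rangle+\|y\|^2/2$, which implies $\mathbb E_\pi e^{\langle\nabla f,y\rangle}\le e^{\|y\|^2/2}$. Averaging over $y\sim N(0,I/2)$ gives $\mathbb E_\pi e^{\|\nabla f\|^2/4}\le2^{d/2}$. The velocity satisfies the same bound.

At each grid time, each of these two norms thus exceeds $U/3$ with probability at most $e^{-H-\lambda}$. Snapshots are positions at grid times, so a union bound proves the claim about regular states.

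The stationary dynamics is reversible up to a change of sign of the velocity (Lelièvre et al., 2010, Chapter 2). That is, $(X_{t-s},-V_{t-s})_{s\le t}$ has the same law as $(X_s,V_s)_{s\le t}$. Let $\bar B$ be the Brownian motion driving the reversed process. Integrating (1) in both directions gives

$$2(B_b-B_a)=V_b-V_a+2(X_b-X_a)+\int_a^b\nabla f(X_s)\,ds,$$
$$2(\bar B_{t-a}-\bar B_{t-b})=V_b-V_a-2(X_b-X_a)+\int_a^b\nabla f(X_s)\,ds.$$

Subtracting, $X_b-X_a$ is half the difference of two Brownian increments. For fixed times $0=t_0<\dots<t_N\le t$, let
$$Y=\sum_{k=1}^N\frac{\|X_{t_k}-X_{t_{k-1}}\|^2}{t_k-t_{k-1}}.$$
Then $Y$ is at most the average of two $\chi^2_{Nd}$ variables. Convexity gives $\mathbb Ee^{Y/4}\le2^{Nd/2}$.

If $t_1,\dots,t_N$ are the first $N$ refresh times, then Cauchy–Schwarz gives $Y\ge N^2r^2/t$. There are at most $M^N$ choices of these times. Under the given start, $N$ refreshes therefore have probability at most
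$$e^HM^N2^{Nd/2}e^{-N^2r^2/(4t)}\le e^{-\lambda}.$$
The last step holds because $N^2r^2/(8t)$ is at least both $N(d+\lambda)$ and $H+\lambda$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

Consider one coordinate with stiffness $a\in[\alpha,1]$, and put $y=x+v$. Then
$$\frac d{dt}(x^2+y^2)=-2x^2-2y^2+(4-2a)xy\le-a(x^2+y^2).$$
The quadratic form $x^2+(x+v)^2$ has condition number less than 9. This proves the first claim.

The two transition laws are Gaussian with a common covariance, and their means differ by at most $3e^{-\alpha t/2}\|z-z'\|$. For $t\ge1$ the covariance dominates its value at time 1. That matrix consists of $2\times2$ blocks, each positive definite by the Kalman rank condition and continuous in $a\in[0,1]$. It is therefore at least $cI$, and the second claim follows from Pinsker's inequality. ∎

### C.2 Proof of Lemma B.2

Treat $\alpha\nabla G$, whose norm is at most $C\alpha\ell\sqrt K$, as a forcing term in the linear dynamics. By Lemma B.1, the initial condition contributes at most $3e^{-\alpha t/2}\|z\|$ and the forcing at most $C\ell\sqrt K$. The noise contributes a centered Gaussian whose covariance is at most the stationary covariance of the linear dynamics. Its expected norm is at most $\sqrt{2d/\alpha}$. This proves the moment bound.

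Let $\omega=\sqrt{1-\alpha}$ and $p(s)=\alpha e^{-s}\sinh(\omega s)/\omega$. By variation of constants, block $j$ of the position is

$$x_j(t)=y_j(t)+\int_0^tp(s)\,\nabla_{x_j}G(X_{t-s})\,ds+\zeta_j(t).$$

Here $\|y_j(t)\|\le3e^{-\alpha t/2}\|z\|$. The process $\zeta_j$ is centered Gaussian, with $\mathrm{Cov}\,\zeta_j(t)\preceq I/\alpha$ and $\mathrm{Cov}\,\dot\zeta_j(t)\preceq I$.

The function $p$ is a probability density on $[0,\infty)$, and $p(s)\le\alpha e^{-\alpha s/2}$. Its mass beyond $\tau$ is at most $2e^{-m/2}$. For $t\ge\tau$ and $\|z\|\le100R$, the first two terms therefore sum to within $C(R+\ell)e^{-m/2}\le1$ of a weighted average over $[t-\tau,t]$.

It remains to bound $\zeta_j$. For each integer $0\le k\le T_0$, the Gaussian exponential moment bound and Jensen's inequality give

$$\mathbb P\big(\|\zeta_j(k)\|^2>4m/\alpha\big)\le e^{-m/2},\qquad \mathbb P\Big(\int_k^{k+1}\|\dot\zeta_j\|^2>4m\Big)\le e^{-m/2}.$$

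Except with probability $2K(T_0+1)e^{-m/2}\le0.01$, we thus have $\|\zeta_j(t)\|\le4\sqrt{m/\alpha}$ for all $j$ and all $t\le T_0$. The total error is at most $1+4\sqrt{m/\alpha}\le\rho$. ∎
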